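# One Many-body Wave Function Is Universal for Quantum Data Distributions with a Given Mean State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran, Chinzei, Endo and Oshima showed that the Many-body Projected Ensemble (MPE) can approximate any distribution of pure states, provided that the generator state is tailored to the target. We ask how much of this tailoring is necessary. A fixed generator fixes the mean state of its ensembles, and we prove that this is the only obstruction. For every density matrix $\rho$ of dimension $D=2^n$ and every $\varepsilon>0$, we construct one wave function whose projected ensembles approximate all pure-state distributions with mean $\rho$ to 1-Wasserstein error $\varepsilon$. The target is selected solely by the angles of simultaneous single-qubit measurements, without feed-forward, postselection or corrections. For fixed $D$, the construction uses $\varepsilon^{-2(D-1)}$ ancilla qubits up to logarithmic factors. A lower bound shows that this exponent is optimal when $\rho$ is maximally mixed.

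## I. Introduction

Measuring part of a many-body system leaves the remainder in a random pure state. The resulting projected ensembles were developed as a source of state designs [2, 3], and Tran et al. [1] recently proposed them as generative models for quantum data. Their universality theorem approximates any distribution over $D$-dimensional pure states using $O(D\log(2/\varepsilon))$ measured qubits. The measurement basis is fixed, and the target is written into the entangling circuit that prepares the generator state. Their later latent-conditioned model [4] also adapts the preparation circuit to the target.

The strongest improvement in this direction would freeze the generator and train only the single-qubit measurement bases. Such a model cannot change the mean state of the data. By the Hughston–Jozsa–Wootters theorem [5], this is the only constraint when the ancillas may be measured jointly. One-way quantum computation [6] replaces the joint measurement by single-qubit measurements, but chooses each basis from earlier outcomes. Programmable detectors [7] instead require a target-dependent quantum program state.

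Simultaneous single-qubit measurements appear much weaker. Removing one round of feed-forward can make a readout task exponentially harder [8]. Moreover, generic generators produce Haar or Scrooge ensembles, which are determined by their mean [3, 9]. We are not aware of a published generator, of any size, for which product bases approximate all ensembles with a given mean.

In this study, we construct such a generator (Theorem IV.1) and determine the necessary size for the maximally mixed mean (Theorem V.1). For fixed $D$, the optimal number of ancillas is $\varepsilon^{-2(D-1)}$ up to logarithmic factors. Thus all trainable entangling gates can be removed once the mean state is set. The price is roughly one ancilla for each point of the covering net of Ref. [1], instead of the logarithm of that number. Section VI shows that Pauli $X$ and $Z$ measurements also suffice, at a polylogarithmic overhead.

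## II. Learning Quantum Data Distribution with a Fixed Generator

The data system has $n\ge1$ qubits and dimension $D=2^n$. A target $\mathcal Q$ is a Borel probability measure on its pure states. Its mean state is $\rho_{\mathcal Q}=\int\psi\psi^\dagger\,d\mathcal Q(\psi)$.

Let $|\Phi\rangle$ be a state of $m$ ancilla qubits and the data system, with data marginal $I/D$. Equivalently, $|\Phi\rangle=D^{-1/2}\sum_iV|i\rangle\otimes|i\rangle$ for an isometry $V$ into the ancillas. For a density matrix $\rho$, put

$$
S=\sqrt{D\rho},\qquad |\Phi_\rho\rangle=(I\otimes S)|\Phi\rangle=\sum_iV|i\rangle\otimes\sqrt\rho\,|i\rangle. \tag{1}
$$

This state is prepared by purifying $\rho$ and applying the fixed encoder $V$ to the purifying half. Everything about the target beyond $\rho$ must then be supplied by the measurement bases.

## III. Preliminaries and Problem Formulation

We write $\log=\log_2$. The constant $C$ is absolute, while $C_D$ depends only on $D$.

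### A. Distance between distributions

Pure states carry the trace distance $d(\psi,\phi)=\sqrt{1-|\psi^\dagger\phi|^2}$, and $W_1$ is the associated Wasserstein distance. For a finite signed measure $\mu$, let $\|\mu\|_*$ be the supremum of $|\int f\,d\mu|$ over 1-Lipschitz functions with $|f|\le1$. Since the diameter is 1, Kantorovich–Rubinstein duality gives $W_1(\mathcal P,\mathcal Q)=\|\mathcal P-\mathcal Q\|_*$ for probability measures.

An open ball of radius $\delta\le1$ has measure $\delta^{2(D-1)}$ under the Haar distribution $\mu_H$ [1, 10]. Hence a maximal $\delta$-separated set is a $\delta$-net with at most $(2/\delta)^{2(D-1)}$ points.

For $v\in\mathbb C^D$, let $[v]$ denote the point mass of weight $\|v\|^2$ at the state $v/\|v\|$, with $[0]=0$.

**Lemma III.1 (Stability).** *For finite families $\mathbf v=(v_z)$ and $\mathbf v'=(v'_z)$, with $\|\mathbf v\|^2=\sum_z\|v_z\|^2$,*

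$$
\Big\|\sum_z[v_z]-\sum_z[v'_z]\Big\|_*\le\tfrac32\big(\|\mathbf v\|+\|\mathbf v'\|\big)\|\mathbf v-\mathbf v'\|.
$$

*Proof.* Consider one pair with $\|v\|\le\|v'\|$. Moving the common weight $\|v\|^2$ costs at most $\|v\|\|v-v'\|$, because $\|v\|$ times the trace distance is the distance from $v$ to the line $\mathbb Cv'$. The excess weight is at most $(\|v\|+\|v'\|)\|v-v'\|$. Add these bounds, sum over $z$, and apply Cauchy–Schwarz. ∎

### B. Many-body Projected Ensemble (MPE)

Measuring the ancillas of $|\Psi\rangle$ in an orthonormal basis $\mathcal B$ produces the ensemble

$$
\mathcal E(\Psi,\mathcal B)=\sum_{e\in\mathcal B}\big[(\langle e|\otimes I)|\Psi\rangle\big].
$$

A *product basis* is a tensor product of single-qubit bases, all chosen in advance. We write $\mathcal E(\Psi,\boldsymbol\theta)$ when ancilla $i$ is measured with the bras $(\langle0|+(-1)^{z_i}e^{\mathrm i\theta_i}\langle1|)/\sqrt2$, where $z_i\in\{0,1\}$.

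### C. Problem Formulation

The mean of $\mathcal E(\Psi,\mathcal B)$ is the data marginal of $|\Psi\rangle$, for every basis. By convexity of the trace norm,

$$
W_1(\mathcal P,\mathcal Q)\ge\tfrac12\|\rho_{\mathcal P}-\rho_{\mathcal Q}\|_1.
$$

A fixed generator therefore cannot approximate targets whose mean is far from its marginal. We ask for all targets with the correct mean.

**Definition III.2 (Universal Generator).** A state $|\Psi\rangle$ is *$\varepsilon$-universal for $\rho$* if every $\mathcal Q$ with mean $\rho$ admits a product basis $\mathcal B$ with $W_1(\mathcal E(\Psi,\mathcal B),\mathcal Q)\le\varepsilon$.

## IV. Main Result: Universality of a Fixed Generator

Let $J=\{0,1\}^\kappa$ and $k=2^\kappa$. A *block* is a function $u:J\to\mathbb C^D$. Its Walsh transform is

$$
\hat u(x)=\frac1k\sum_{j\in J}(-1)^{x\cdot j}u(j),\qquad\text{so that}\qquad\sum_x\|\hat u(x)\|^2=\frac1k\sum_j\|u(j)\|^2.
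$$

The construction has three steps.

1. **Decomposing the target into blocks.** We approximate the target by the Walsh transforms of random blocks whose individual entries are Haar distributed. Only the correlations between entries depend on the target.
2. **Discretizing the blocks.** The entries of many such blocks are close to a rearrangement of one fixed list of states.
3. **Applying the MPE.** We store this list in a generator whose measurement angles can select any rearrangement into blocks and Walsh-transform them.

Put $\gamma=1$ for $n\ge2$ and $\gamma=3$ for $n=1$.

**Theorem IV.1 (Universality of a Fixed Generator).** *For every $n\ge1$ and $0<\varepsilon\le1/2$, there is a state $|\Phi\rangle$ with data marginal $I/D$ and*

$$
m\le C_D\,\varepsilon^{-2(D-1)}\log^\gamma(1/\varepsilon) \tag{2}
$$

*ancilla qubits that has the following property. For every density matrix $\rho$ and every target $\mathcal Q$ with mean $\rho$, some $\boldsymbol\theta\in\mathbb R^m$ satisfies*

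$$
W_1\big(\mathcal E(\Phi_\rho,\boldsymbol\theta),\mathcal Q\big)\le\varepsilon.
$$

*For $n\ge2$, there is also such a state with*

$$
m\le(C/\varepsilon)^{2D}\log(1/\varepsilon). \tag{3}
$$

Lemmas IV.2–IV.6 carry out the three steps, and Sec. IV D combines them to prove (2). The constant there is $C_D=2^{O(D^3)}$. Bound (3) avoids this constant and is proved in the Appendix.

### A. Decomposing the Target into Blocks

The first lemma modifies the covering step of Ref. [1] so that the mean is preserved exactly.

**Lemma IV.2 (Finite Mixture Approximation).** *If $\mathcal Q$ has mean $\rho$, there is a distribution $\mathcal Q'$ with $W_1(\mathcal Q,\mathcal Q')\le\varepsilon/2$ that is a finite mixture of ensembles, each having mean $\rho$ and at most $D^2$ states.*

*Proof.* Partition the pure states into finitely many Borel cells of diameter at most $\varepsilon/2$. The conditional mean on a cell of positive mass lies in the convex hull of the projectors in its compact closure. We can therefore replace $\mathcal Q$ on that cell by a finitely supported measure on the closure, with the same mass and mean. This defines $\mathcal Q'$ at cost at most $\varepsilon/2$.

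The nonnegative weights on the support of $\mathcal Q'$ that give mean $\rho$ form a bounded polytope cut out by $D^2$ real linear equations. Each vertex has at most $D^2$ nonzero weights, and $\mathcal Q'$ is a mixture of vertices. ∎

The next lemma gives blocks whose entries all have norm one. This allows us to discretize the $2(D-1)$-dimensional space of pure states and obtain the optimal exponent. The proof builds a Paley–Walsh martingale, with a cancellation in the spirit of the Golay–Rudin–Shapiro recursion.

**Lemma IV.3 (Blocks with Haar Entries).** *Let $\mathcal P=\{(p_i,\psi_i)\}_{i=1}^\kappa$ have mean $\rho$, with zero weights allowed. There are unitaries $U(j)$, $j\in J$, such that for a Haar-random unit vector $g$, the block $u(j)=U(j)g$ satisfies*

$$
\mathbb E_g\sum_x[S\hat u(x)]=\mathcal P.
$$

*Proof.* We define $D\times D$ matrices $B_i$ depending on $j_1,\dots,j_i$, starting from $B_0=0$.

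Given $B_{i-1}$, choose a unit vector $r_i=r_i(j_1,\dots,j_{i-1})$ such that $B_{i-1}r_i=\mathrm i\tau\psi_i$ for a real number $\tau$. If $B_{i-1}$ is singular, take $r_i$ in its kernel. Otherwise normalize $\mathrm iB_{i-1}^{-1}\psi_i$. Set

$$
B_i=B_{i-1}+(-1)^{j_i}\sqrt{Dp_i}\;\psi_ir_i^\dagger .
$$

The cross terms in $B_iB_i^\dagger$ cancel, since $B_{i-1}r_i\psi_i^\dagger$ is anti-Hermitian. Thus

$$
B_iB_i^\dagger=B_{i-1}B_{i-1}^\dagger+Dp_i\psi_i\psi_i^\dagger,
$$

and $B_\kappa B_\kappa^\dagger=S^2$ for every $j$. Polar decomposition gives $B_\kappa=SU(j)$ with $U(j)$ unitary. Consequently,

$$
Su(j)=\sum_i\sqrt{Dp_i}\,f_i(j)\,\psi_i,\qquad f_i(j)=(-1)^{j_i}r_i(j_1,\dots,j_{i-1})^\dagger g.
$$

The transform $\hat f_i$ is supported on strings whose last 1 is in position $i$. These supports are disjoint. By Parseval's identity,

$$
\sum_x[S\hat u(x)]=\sum_iDp_i\Big(\frac1k\sum_j|f_i(j)|^2\Big)[\psi_i].
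$$

Finally, $\mathbb E_g|f_i(j)|^2=1/D$. ∎

### B. Discretizing the Blocks

We need Dudley's estimate for empirical measures [11] in a form where each sample is itself a measure. For $0<\eta\le1/2$, define

$$
M_0(\eta)=(40/\eta)^{2(D-1)}\log^{\gamma-1}(1/\eta).
$$

**Lemma IV.4 (Sampling).** *Let $\nu_1,\dots,\nu_M$ be i.i.d. random nonnegative measures on pure states whose expectation is a probability measure $\nu$. Suppose that $B\ge1$ and $\mathbb E[\nu_1(A)^2]\le B\nu(A)$ for all Borel sets $A$. If $M\ge M_0(\eta)$, their average $\bar\nu$ satisfies*

$$
\mathbb E\|\bar\nu-\nu\|_*\le\sqrt B\,\eta.
$$

The second-moment hypothesis holds in particular when $\nu_1$ always has mass at most $B$.

*Proof.* Put $L=\lceil\log(4/\eta)\rceil$. For $0\le i\le L$, take a $2^{-i}$-net with $N_i\le2^{2(i+1)(D-1)}$ points. Let $\pi_L$ map a state to a nearest point of net $L$. Let $\pi_{i-1}$ be $\pi_i$ followed by a nearest-point map to net $i-1$. Any test function decomposes as

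$$
f=f\circ\pi_0+\sum_{i=1}^L(f\circ\pi_i-f\circ\pi_{i-1})+(f-f\circ\pi_L).
$$

The term at level $i$ is bounded by $2^{1-i}$ and is constant on each fiber $A$ of $\pi_i$. Summing over these fibers gives

$$
\sum_A\mathbb E|\bar\nu(A)-\nu(A)|\le\sum_A\sqrt{B\nu(A)/M}\le\sqrt{BN_i/M}.
$$

The remainder is bounded by $2^{-L}\le\eta/4$. All these bounds are uniform in $f$, so

$$
\mathbb E\|\bar\nu-\nu\|_*\le\frac\eta2+2^D\sqrt{\frac BM}\sum_{i=0}^L2^{i(D-2)}.
$$

The sum is at most $2(8/\eta)^{D-2}$ for $D\ge4$, and at most $5\log(1/\eta)$ for $D=2$. In both cases the last term is at most $\sqrt B\,\eta/2$. ∎

### C. Applying the Many-body Projected Ensemble (MPE)

We begin with the known implementation of commuting gates by non-adaptive measurements of parity qubits [12, 13].

**Lemma IV.5 (Parity Qubits).** *Let $\Omega$ be a finite vector space over $\mathbb F_2$, and let $g_1,\dots,g_m$ be linear forms spanning its dual $\Omega^*$, with repetitions allowed. For a normalized state*

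$$
|\Psi\rangle=|\Omega|^{-1/2}\sum_{s\in\Omega}|g_1(s),\dots,g_m(s)\rangle\otimes v(s), \tag{4}
$$

*we have*

$$
\mathcal E(\Psi,\boldsymbol\theta)=\sum_{\xi\in\Omega^*}\Big[\frac1{|\Omega|}\sum_s(-1)^{\xi(s)}e^{\mathrm i\varphi(s)}v(s)\Big],\qquad\varphi(s)=\sum_i\theta_ig_i(s), \tag{5}
$$

*where bits in $\varphi$ are read as real numbers. If the list contains all nonzero forms of a subspace $\Lambda\subseteq\Omega^*$, then every real function of the forms in $\Lambda$ is a possible $\varphi$, up to an additive constant.*

*Proof.* Outcome $z$ leaves the vector

$$
(2^m|\Omega|)^{-1/2}\sum_s(-1)^{\xi(s)}e^{\mathrm i\varphi(s)}v(s),\qquad\xi=\sum_iz_ig_i.
$$

Each $\xi$ arises from $2^m/|\Omega|$ outcomes, which proves (5). For the last statement, expand the function in the characters $(-1)^{g(s)}=1-2g(s)$ with $g\in\Lambda$. ∎

The angles can thus change a phase, but the final Walsh transform is fixed. To transform a block of our choice, we must find it on an affine subspace. We arrange this by representing each index as the value of a random polynomial, as in secret sharing [14].

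**Lemma IV.6 (Programmable Blocks).** *Let $k=2^\kappa\ge2$ and $q=2^\ell=kM$, and let $Y=\{0,1\}^{\ell-\kappa}$. Suppose that the vectors $(w_\sigma)_{\sigma\in\mathbb F_q}$ satisfy $q^{-1}\sum_\sigma w_\sigma w_\sigma^\dagger=I/D$. There is a state $|\Phi\rangle$ of the form (4), with data marginal $I/D$ and $m\le4k^3q\ell$, that has the following property.*

*For any bijection $\beta:J\times Y\to\mathbb F_q$ and any $\alpha:\mathbb F_q\to\mathbb R$, define*

$$
u_y(j)=e^{\mathrm i\alpha(\beta(j,y))}w_{\beta(j,y)}.
$$

*Then some $\boldsymbol\theta$ satisfies, for every $\rho$,*

$$
\mathcal E(\Phi_\rho,\boldsymbol\theta)=\frac1M\sum_{y\in Y}\sum_{x\in J}[S\hat u_y(x)]. \tag{6}
$$

*Proof.* Fix an $\mathbb F_2$-basis of $\mathbb F_q$, and identify $J$ with the span of its first $\kappa$ elements. Let $\mathcal T$ be the space of polynomials $T(t)$ over $\mathbb F_q$ of degree less than $k$.

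**Step 1: The generator.** Take

$$
\Omega=J\times\mathcal T\times\{0,1\}^{k\ell},\qquad v(a,T,b)=w_{T(a)}.
$$

For fixed $c\in J$, polynomial division gives $T=T(c)+(t-c)R_c(T)$. The map $T\mapsto(T(c),R_c(T))$ is an $\mathbb F_2$-linear bijection onto strings of $k\ell$ bits. Denote its $i$th bit by $\lambda_{c,i}(T)$.

Let $\Lambda_{c,i}\subseteq\Omega^*$ be spanned by the $\kappa$ bits of $a$, the $\ell$ bits of $T(c)$, and the two bits $\lambda_{c,i}(T)$ and $b_i$. There are $k^2\ell$ such subspaces, each with at most $4kq$ elements. Use one ancilla for every nonzero form in their union, and define $|\Phi\rangle$ by (4). Then $m\le4k^3q\ell$.

These forms span $\Omega^*$, so distinct points of $\Omega$ give orthogonal ancilla states. Since $T(a)$ is uniformly distributed, the data marginal is $I/D$. Nothing so far depends on $\beta$ or $\alpha$.

**Step 2: A partition into affine subspaces.** For $\delta\in J$ and $y\in Y$, let $P_{\delta,y}\in\mathcal T$ be the interpolating polynomial with

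$$
P_{\delta,y}(a)=\beta(a+\delta,y)\qquad\text{for all }a\in J.
$$

Each $(a,T)$ determines a unique $(\delta,y)$ through $T(a)=\beta(a+\delta,y)$. Then $T-P_{\delta,y}$ vanishes at $a$, and we define

$$
h(a,T)=(\delta,y,R),\qquad R=\frac{T-P_{\delta,y}}{t-a}=R_a(T)-R_a(P_{\delta,y}). \tag{7}
$$

The value of $h$ consists of $\ell$ bits for $(\delta,y)$ and $(k-1)\ell$ bits for $R$. Every value occurs, and its fiber is

$$
h^{-1}(\delta,y,R)=\big\{(a,\;P_{\delta,y}+(t-a)R):a\in J\big\}. \tag{8}
$$

This is an affine subspace parametrized by $a$. Along it, $T(a)=\beta(a+\delta,y)$.

**Step 3: The angles.** Choose the phase

$$
\varphi(a,T,b)=\sum_{c\in J}\mathbf 1_{a=c}\,\alpha(T(c))+\pi\sum_{c\in J}\sum_{i=1}^{k\ell}\mathbf 1_{a=c}\,b_i\,h_i(c,T).
$$

By (7), the bit $h_i(c,T)$ depends only on $T(c)$ and $\lambda_{c,i}(T)$. Each summand is therefore a function of the forms in one $\Lambda_{c,i}$. Adding the angles supplied by Lemma IV.5 realizes $\varphi$ up to an irrelevant constant. We have

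$$
e^{\mathrm i\varphi(a,T,b)}=e^{\mathrm i\alpha(T(a))}(-1)^{b\cdot h(a,T)}.
$$

**Step 4: The ensemble.** Apply (5) to $|\Phi_\rho\rangle$, writing $\xi(a,T,b)=\zeta(a,T)+h_0\cdot b$. The average over $b$ removes all terms except those with $h(a,T)=h_0$.

Let $h_0=(\delta,y,R)$, and define $x\in J$ by $x\cdot a=\zeta(a,aR)$ for all $a\in J$. On the fiber (8), the form $\zeta$ equals $x\cdot a$ plus a constant. The vector belonging to $\xi$ is therefore

$$
\pm\frac1{kq^k}\sum_{a\in J}(-1)^{x\cdot a}Su_y(a+\delta)=\pm q^{-k}S\hat u_y(x).
$$

The linear map $a\mapsto(a,aR)$ is injective, so each $x$ arises from $q^k$ forms $\zeta$. There are $k$ choices of $\delta$ and $q^{k-1}$ choices of $R$. Thus $[S\hat u_y(x)]$ receives the total coefficient

$$
q^{-2k}\cdot q^k\cdot k\cdot q^{k-1}=\frac kq=\frac1M.
$$

This proves (6). ∎

### D. Combining the Lemmas

*Proof of Theorem IV.1, bound (2).* Set $\kappa=D^2$, $k=2^\kappa$ and $\eta=\varepsilon/(30D\sqrt k)$. Let $M$ be the least power of two with $M\ge M_0(\eta)$, and put $q=kM$.

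We first fix the generator. Draw $q/D^2\ge M$ independent Haar-random unit vectors, and apply all $D^2$ Pauli strings to each. The resulting list $(w_\sigma)$ has mean state exactly $I/D$. Its uniform distribution $\omega$ is an average of $q/D^2$ i.i.d. probability measures with expectation $\mu_H$. By Lemma IV.4, we can fix a draw with $W_1(\omega,\mu_H)\le\eta$.

Let $|\Phi\rangle$ be the generator of Lemma IV.6 for this list. Its size $m\le4k^4M\log(kM)$ satisfies (2).

Now let $\mathcal Q$ have mean $\rho$, and take $\mathcal Q'$ from Lemma IV.2. Independently for each $y\in Y$, draw a component of the mixture $\mathcal Q'$, and then draw a block $u'_y$ from Lemma IV.3. Define

$$
\mu_y=\frac1k\sum_j[u'_y(j)],\qquad\nu_y=\sum_x[S\hat u'_y(x)].
$$

The measure $\mu_y$ has mass 1 and expectation $\mu_H$. The measure $\nu_y$ has mass at most $\|S\|^2\le D$ and expectation $\mathcal Q'$. By Lemma IV.4, some draw satisfies

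$$
\|\bar\mu-\mu_H\|_*+D^{-1}\|\bar\nu-\mathcal Q'\|_*\le2\eta. \tag{9}
$$

In particular, $W_1(\bar\mu,\omega)\le3\eta$. Both measures are uniform on lists of $q$ states. By Birkhoff's theorem on doubly stochastic matrices, an optimal coupling is given by a bijection $\beta:J\times Y\to\mathbb F_q$.

Two unit vectors at trace distance $d$ are at Euclidean distance at most $\sqrt2\,d$ after their phases are aligned. We can therefore choose $\alpha$ so that the blocks $u_y$ of Lemma IV.6 obey

$$
\frac1{kM}\sum_{y,j}\|u_y(j)-u'_y(j)\|\le3\sqrt2\,\eta.
$$

Take the angles for this $\beta$ and $\alpha$. Applying Lemma III.1 and Parseval's identity to each block in (6) gives

$$
\|\mathcal E(\Phi_\rho,\boldsymbol\theta)-\bar\nu\|_*
\le\frac{3D}M\sum_y\Big(\frac1k\sum_j\|u_y(j)-u'_y(j)\|^2\Big)^{1/2}
\le9\sqrt{2k}\,D\eta.
$$

Together with (9) and Lemma IV.2, this yields

$$
W_1\big(\mathcal E(\Phi_\rho,\boldsymbol\theta),\mathcal Q\big)\le9\sqrt{2k}\,D\eta+2D\eta+\frac\varepsilon2\le\varepsilon.\qquad∎
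$$

## V. Lower Bound on the Number of Ancillas

The following bound allows arbitrary generators and arbitrary product bases. Its proof is a standard comparison of packing and covering numbers.

**Theorem V.1 (Optimality).** *Let $0<\varepsilon\le1/100$. If a state with $m\ge1$ ancilla qubits is $\varepsilon$-universal for $I/D$, then*

$$
m\ge\frac{(20\varepsilon)^{-2(D-1)}}{256\,D^3\ln(1/\varepsilon)}.
$$

*Proof.* Put $\delta=20\varepsilon$. Choose a maximal family of orbits of pure states under the Pauli strings, with distinct orbits at distance at least $\delta$. Each orbit has at most $D^2$ states. By maximality and Pauli invariance, the open $\delta$-balls around these states cover all pure states. The family therefore contains at least $2N$ orbits, where

$$
N=\left\lfloor\frac{\delta^{-2(D-1)}}{2D^2}\right\rfloor\ge\frac{\delta^{-2(D-1)}}{4D^2}.
$$

Label $2N$ of them $O_{i,b}$, with $1\le i\le N$ and $b\in\{0,1\}$. For $s\in\{0,1\}^N$, let $\mathcal Q_s$ choose $i$ uniformly and then a uniform state of $O_{i,s_i}$. Each $\mathcal Q_s$ has mean $I/D$.

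If $s$ and $s'$ differ in at least $N/4$ positions, a quarter of the mass must move by at least $\delta$. Hence $W_1(\mathcal Q_s,\mathcal Q_{s'})\ge5\varepsilon$. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all strings. Greedy selection thus gives at least $e^{N/8}$ targets at pairwise distance at least $5\varepsilon$.

A product basis is specified by $m$ elements of $SU(2)$. In operator norm, $SU(2)$ is the unit sphere of $\mathbb R^4$, so it has an $\varepsilon/(3m)$-net with at most $(7m/\varepsilon)^4$ points. Rounding all $m$ elements to this net changes the rotated generator by at most $\varepsilon/3$ in norm. By Lemma III.1, the ensemble changes by at most $\varepsilon$.

Every target with mean $I/D$ is therefore within $2\varepsilon$ of one of at most $(7m/\varepsilon)^{4m}$ ensembles. No such ensemble serves two of the separated targets, so

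$$
32\,m\ln(7m/\varepsilon)\ge N.
$$

If $m>\varepsilon^{-2(D-1)}$, the theorem already holds. Otherwise $\ln(7m/\varepsilon)\le2D\ln(1/\varepsilon)$, and the claim follows. ∎

Let $m_*$ be the least number of ancillas in an $\varepsilon$-universal generator for $I/D$. For fixed $D$, Theorems IV.1 and V.1 give

$$
m_*=\varepsilon^{-2(D-1)}\,(\log(1/\varepsilon))^{\pm O(1)}\qquad(\varepsilon\to0).
$$

Using (3), they also give $\log m_*=\Theta(D\log(1/\varepsilon))$ uniformly for $n\ge2$ and $\varepsilon$ below an absolute constant.

## VI. Consequences for Pauli and Logical Measurements

### A. Two Pauli bases

The continuous angles can be replaced by one trainable bit per ancilla.

**Corollary VI.1 (Pauli Measurements).** *Each generator constructed for Theorem IV.1 can be replaced by one with $O(m\log^2(m/\varepsilon))$ ancillas that has the same property with error $2\varepsilon$, where every ancilla is measured in the $X$ or $Z$ basis.*

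*Proof.* Adding $\pi$ to an angle only exchanges two outcomes, so assume $\theta_i\in[0,\pi)$. Put $\vartheta_l=2\arcsin2^{-l/2}$. Then

$$
\vartheta_1=\pi/2,\qquad\vartheta_l\le2\vartheta_{l+1},\qquad\vartheta_l\le\pi2^{-l/2}.
$$

Greedy subtraction approximates each $\theta_i$ within $\vartheta_L$ by a subset sum of $\vartheta_1,\dots,\vartheta_L$. By Lemma III.1, this changes the ensemble by at most $3m\vartheta_L$, which is at most $\varepsilon$ for a suitable $L=O(\log(m/\varepsilon))$.

Repeat each form in (4) $L$ times. By (5), the angles on the copies add. It thus suffices to measure copy $l$ at angle $0$ or $\vartheta_l$.

One vector from each of these two bases can be chosen with overlap of modulus $\sin(\vartheta_l/2)=2^{-l/2}$. Hence an isometry from this qubit into $l$ qubits sends the chosen vectors, up to phases, to $|0\rangle^{\otimes l}$ and $|+\rangle^{\otimes l}$. Include these isometries in the generator.

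If all $l$ qubits are measured in $Z$, the all-zero outcome implements one bra of the angle-$0$ basis. Every other outcome implements a multiple of the orthogonal bra, and the squared moduli of these multiples sum to 1. The ensemble is therefore unchanged. Measuring all $l$ qubits in $X$ reproduces the angle-$\vartheta_l$ basis in the same way. ∎

### B. Measurements of encoded states

The encoder in (1) also makes every measurement on an unknown input approximately local.

**Corollary VI.2 (Logical Measurements).** *Let $V$ be the encoder of Theorem IV.1. Every finite-outcome POVM on $\mathbb C^D$ can be simulated by applying $V$, measuring in a product basis, and processing the outcomes with classical randomness. The total variation error is at most $D\varepsilon$ on every input state.*

*Proof.* Refine the POVM to rank-one effects $E_t$, and write their transposes as $E_t^{\mathsf T}=Dp_t\psi_t\psi_t^\dagger$. The ensemble $\{(p_t,\psi_t)\}$ has mean $I/D$. Choose a product basis $\{e_z\}$ whose ensemble $\{(p'_z,\phi_z)\}$ has a coupling $\pi(z,t)$ with it of cost at most $\varepsilon$.

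By (1), $(V^\dagger e_ze_z^\dagger V)^{\mathsf T}=Dp'_z\phi_z\phi_z^\dagger$. On outcome $z$, report $t$ with probability $\pi(z,t)/p'_z$. The simulated effects $\tilde E_t$ satisfy

$$
\frac12\sum_t\|\tilde E_t-E_t\|_1\le D\sum_{z,t}\pi(z,t)\,d(\phi_z,\psi_t)\le D\varepsilon.\qquad∎
$$

## VII. Conclusion

The generator of a universal MPE needs to depend on the target only through its mean state. All remaining features of the distribution can be chosen after the generator has been prepared, by one layer of single-qubit measurements. For fixed $D$ this takes $\varepsilon^{-2(D-1)}$ ancillas up to logarithmic factors, and the maximally mixed mean shows that the exponent cannot be reduced.

**Limitations and Future Work.** These results concern expressivity with noiseless operations and give no guarantee for training the angles. At fixed small error, the generator is doubly exponential in $n$, which Theorem V.1 shows to be unavoidable for the maximally mixed mean. The upper and lower bounds still differ by $D$-dependent constants and a factor $\log^2(1/\varepsilon)$, or $\log^4(1/\varepsilon)$ for one data qubit. It remains to close this gap and to identify structured families of targets that admit much smaller fixed generators.

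## Appendix: Proof of Bound (3)

We replace the blocks of Lemma IV.3 by much shorter Gaussian blocks. Here $W_2$ is the Euclidean 2-Wasserstein distance on $\mathbb C^D=\mathbb R^{2D}$, and $\Gamma_\rho$ is the circular complex Gaussian distribution with covariance $\rho$.

**Step 1: Gaussian sampling.** We use the following case of Theorem 3.1 in Ref. [15]. Let $X$ have law $\mu$ on $\mathbb R^r$, with $r>4$, and let $\mu_M$ be the empirical measure of $M$ independent copies. Then

$$
\mathbb E\,W_2(\mu_M,\mu)\le c\,(\mathbb E\|X\|^6)^{1/6}M^{-1/r}
$$

for an absolute constant $c$. We have $r=2D\ge8$, and $\mathbb E\|X\|^6\le6$ under $\Gamma_\rho$.

Put $\eta=\varepsilon/60$. Let $M$ be the least power of two with $M\ge(C_1/\eta)^{2D}$. For a sufficiently large absolute $C_1$, we have $M\ge M_0(\eta)$, and $\mathbb E\,W_2(\mu_M,\Gamma_\rho)\le\eta$ for every $\rho$.

This distance is an $M^{-1/2}$-Lipschitz function of the underlying standard real Gaussians. The Gaussian Poincaré inequality bounds its variance by $1/M\le\eta^2$. Hence

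$$
\mathbb E\,W_2(\mu_M,\Gamma_\rho)^2\le2\eta^2. \tag{A1}
$$

**Step 2: The fixed list.** Set $k=2D^2$ and $q=kM$. By Step 1, there are $2M$ vectors whose uniform distribution is within $\eta$ of $\Gamma_{I/D}$ in $W_2$. Rescale them by a common factor so that their mean squared norm is 1. This costs at most another $\eta$.

Their Pauli images form a list $(w_\sigma)$ of $q$ vectors with $q^{-1}\sum_\sigma w_\sigma w_\sigma^\dagger=I/D$. The generator of Lemma IV.6 for this list satisfies (3).

For every vector $e$, averaging over Pauli strings $P$ gives

$$
\mathbb E_P\|SPe\|^2=\frac{\operatorname{Tr}S^2}{D}\|e\|^2=\|e\|^2.
$$

Apply the same random $SP$ to both sides of the coupling with $\Gamma_{I/D}$. It follows that, for every $\rho$, the uniform distribution on $(Sw_\sigma)$ is within $2\eta$ of $\Gamma_\rho$ in $W_2$.

**Step 3: The blocks.** Take $\mathcal Q'$ from Lemma IV.2. Independently for each $y$, draw one of its components. Pad it with zero weights and write it as $\{(p_x,\psi_x)\}_{x\in J}$. With independent standard complex Gaussians $g_x$, put

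$$
G_y(j)=\sum_x(-1)^{x\cdot j}g_x\sqrt{p_x}\,\psi_x.
$$

Each entry has law $\Gamma_\rho$. By (A1) and convexity of $W_2^2$, the empirical distribution of all $q$ entries has expected $W_2$ distance at most $\sqrt2\,\eta$ from $\Gamma_\rho$.

The measure

$$
\nu_y=\sum_x[\hat G_y(x)]=\sum_x|g_x|^2p_x[\psi_x]
$$

has expectation $\mathcal Q'$. Since $\mathbb E|g_x|^2|g_{x'}|^2\le2$, it satisfies the hypothesis of Lemma IV.4 with $B=2$. We can therefore fix a draw in which both the preceding $W_2$ distance and $\|\bar\nu-\mathcal Q'\|_*$ are at most $3\eta$.

**Step 4: The angles.** Birkhoff's theorem now gives a bijection $\beta$ with

$$
\frac1q\sum_{y,j}\|G_y(j)-Sw_{\beta(j,y)}\|^2\le(5\eta)^2.
$$

Apply Lemma IV.6 with this $\beta$ and $\alpha=0$. The family $(M^{-1/2}S\hat u_y(x))_{x,y}$ has norm 1. By Parseval's identity, it is within $5\eta$ of $(M^{-1/2}\hat G_y(x))_{x,y}$. Lemma III.1 gives

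$$
W_1\big(\mathcal E(\Phi_\rho,\boldsymbol\theta),\mathcal Q\big)\le\tfrac32(2+5\eta)\,5\eta+3\eta+\frac\varepsilon2\le\varepsilon.
$$

This proves (3) and completes the proof of Theorem IV.1. ∎
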